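# Following Kirchhoff's Coins: Optimal Spectrum Estimation from Random Forest Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The root number of a Kirchhoff random forest is distributed as the number of heads shown by $n$ independent coins, one for each Laplacian eigenvalue. We show that replicas of the forest give unbiased estimates of how many coins show each sequence of outcomes, with a total variance no larger than if the coins had been watched. We deduce that order $\epsilon^{-1}+\epsilon^{-2}/\ln n$ forests are sufficient to recover the spectrum within Wasserstein distance $\epsilon\ge n^{-0.99}$, and we show that they are necessary. Each forest is processed at cost $O(n)$, which improves on the best known cost $O(n\epsilon^{-3})$ for normalized Laplacians. For any connected unweighted graph, we also obtain the eigenvalues with mean *relative* error $\epsilon$ at cost $n\epsilon^{-2}$, up to logarithmic factors.

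## 1 Introduction

A graph with a very large number $n$ of nodes cannot be diagonalized, and a dense one may be too large even to read. One can still hope to estimate the distribution of its Laplacian eigenvalues. Barthelmé, Castell, Gaudillière, Mélot, Quattropani and Tremblay [3, 4] do so with *Kirchhoff forests*, following a suggestion made in [2]. They compose the root maps of a few independent replicas and count fixed points, which estimates some rational moments of the spectrum at a cost linear in $n$. Their reconstruction can use only about four moments, and it comes with no error bound.

Kirchhoff's theorem lies behind their method. It says that a forest with rate $q$ tosses $n$ coins with biases $q/(q+\lambda_j)$ and reports the number of heads. These coins exist only in law, and nothing in the forest tells which of them came up heads. The fixed point count of [3] for $l$ replicas has, however, the same mean as the number of coins that show heads $l$ times in a row. This leads to our question.

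*Can replicas tell how many coins show any given sequence of heads and tails, as accurately as if each coin had been followed from toss to toss?*

The answer is yes in the mean square sense, with the optimal constant 1. We use it to build a spectral estimator from an optimal number of forests. Its error with $s$ forests has order $1/s+1/\sqrt{s\ln n}$. This is the rate found for actual coins by Tian, Kong and Valiant [19] and by Vinayak, Kong, Valiant and Kakade [20].

Classical methods, such as the kernel polynomial method [21], reach Wasserstein error $\epsilon$ in large dimension with $O(1/\epsilon)$ matrix-vector products [5], each of which reads every edge. For the normalized Laplacian, Braverman, Krishnan and Musco [5] obtained a cost $O(n\epsilon^{-7})$. Jin, Karmarkar, Musco, Sidford and Singh [11] reduced it to $O(n\epsilon^{-3})$, with $O(n\epsilon^{-2})$ queries to the graph. As far as we know this is the best bound linear in $n$; see the recent account in [13]. A cost $2^{O(1/\epsilon)}$ is also possible [7], and it is optimal among bounds that do not depend on $n$ [13]. We improve both the cost and the query number of [11]. All these works measure an additive error, which hardly sees small eigenvalues. Forests will also give us control of the relative error.

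### 1.1 Results

Let $\mathcal X$ be a set of $n$ nodes with symmetric weights $w(x,y)\ge0$ and no self-loops. Write $\mathcal E$ for the edge set and $w(x)=\sum_yw(x,y)$. We give each node a mass $\mu(x)>0$ and set
$$
Lf(x)=\frac1{\mu(x)}\sum_y w(x,y)\bigl(f(y)-f(x)\bigr).
$$
The choice $\mu\equiv1$ gives the Laplacian of [3], and $\mu(x)=w(x)$ gives the normalized Laplacian. The operator $-L$ is self-adjoint on $\ell^2(\mu)$, with eigenvalues $0=\lambda_0\le\dots\le\lambda_{n-1}$. We set
$$
N(\lambda)=nF(\lambda)=\bigl|\{j<n:\lambda_j\le\lambda\}\bigr|,
\qquad y_j(q)=\frac q{q+\lambda_j}.
$$

All costs are mean costs. We charge one unit for an elementary operation on real numbers, for a uniform random number, for reading $w(x)$ or $\mu(x)$, and for drawing a neighbour $y$ of $x$ with probability $w(x,y)/w(x)$. As in [3], this requires no preprocessing for unweighted graphs and $O(|\mathcal E|)$ preprocessing otherwise. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

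Theorems 2 to 5 and their corollaries can be summarized as follows.

**Theorem 1 (Informal).** *Let $n^{-0.99}\le\epsilon\le1/2$.*

1. *Forest replicas reproduce the outcome counts of Kirchhoff's coins, with the same mean and no larger total variance.*
2. *Order $s=\epsilon^{-1}+\epsilon^{-2}/\ln n$ forests are necessary and sufficient to estimate the $y_j(q)$ with mean error $\epsilon$. For the normalized Laplacian, this gives the spectrum within Wasserstein distance $\epsilon$ at total cost $O(ns)$.*
3. *With $O(\epsilon^{-2})$ coupled forest trajectories, the eigenvalues are estimated with mean relative error $\epsilon$ over the whole range of rates covered, however wide it is.*
4. *For a connected unweighted graph, mean relative error $\epsilon$ on all non-zero eigenvalues costs $O\bigl(n\epsilon^{-1}\ln n+n\epsilon^{-2}\ln^3(1/\epsilon)\bigr)$, whatever the number of edges.*

### 1.2 Outline of the paper

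Section 2 defines our observables and compares them with coins. Section 3 describes the reconstruction and states the upper and lower bounds. The proofs are gathered in Section 4, and Section 5 discusses what remains open. Appendix A contains an elementary eigenvalue bound.

## 2 Monte-Carlo estimates of the coin counts

### 2.1 Kirchhoff forest and its projection

The **Kirchhoff forest** $\Phi_q$ with rate $q>0$ is the random rooted spanning forest with law
$$
\mathbb P(\Phi_q=\phi)\ \propto\prod_{x\in\rho(\phi)}q\mu(x)\prod_{(x,y)\in\phi}w(x,y),
$$
where $\rho(\phi)$ is the root set. Summing over the positions of the roots, we see that its unoriented edge set $\bar\Phi_q$ has law
$$
\mathbb P(\bar\Phi_q=\varphi)\ \propto\prod_{e\in\varphi}w(e)\prod_{T\text{ tree of }\varphi}q\mu(T). \tag{1}
$$

The **projection** $\Pi$ of the forest replaces a function by its $\mu$-average on each tree. It is an orthogonal projection of $\ell^2(\mu)$, its trace is $|\rho(\Phi_q)|$, and applying it to a vector costs $O(n)$. Its mean was computed by Pilavcı, Amblard, Barthelmé and Tremblay.

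**Mean projection formula** ([18, Proposition 2]). *For all weights, masses and rates,*
$$
\mathbb E[\Pi]=K_q:=q(q\,\mathrm{Id}-L)^{-1}. \tag{2}
$$

The eigenvalues of $K_q$ are the $y_j(q)$. Wilson's algorithm [22] samples $\Phi_q$, and Marchal's trace formula ([16]; see [18, Section II] for general masses) gives its mean number of steps as
$$
n+\frac1q\sum_{x,y}K_q(x,y)\frac{w(x,y)}{\mu(y)}\le n\Bigl(1+\frac\beta q\Bigr),
\qquad \beta=\frac1n\sum_x\max_y\frac{w(x,y)}{\mu(y)}. \tag{3}
$$
The upper bound is that of [3], and it holds because $K_q$ is a stochastic matrix. We have $\beta\le1$ for unweighted graphs with $\mu\equiv1$, and for all normalized Laplacians.

### 2.2 Replicas

Take independent forests with arbitrary rates $q_1,\dots,q_l$ and projections $\Pi_1,\dots,\Pi_l$. Put $\Pi_k^{(1)}=\Pi_k$ and $\Pi_k^{(0)}=\mathrm{Id}-\Pi_k$. For a word $\omega\in\{0,1\}^l$, define
$$
\xi(\omega)=\mathrm{Tr}\bigl(\Pi_1^{(\omega_1)}\cdots\Pi_l^{(\omega_l)}\bigr).
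$$
These real numbers add up to $n$, although they need not be non-negative integers. For equal rates, $\xi(1,\dots,1)$ is the fixed point count of [3], averaged over the positions of the roots in their trees.

For comparison, take independent Bernoulli variables $B_{j,k}$ with means $y_j(q_k)$, and set
$$
\zeta(\omega)=\bigl|\{j<n:(B_{j,1},\dots,B_{j,l})=\omega\}\bigr|.
$$
Let $\xi_k$ and $\zeta_k$ be the sums of $\xi(\omega)$ and $\zeta(\omega)$ over the words with exactly $k$ ones. We write $\|\cdot\|$ for the Hilbert–Schmidt norm of operators on $\ell^2(\mu)$, and $\mathrm{Var}\,X=\mathbb E|X-\mathbb EX|^2$ for complex $X$.

**Theorem 2.** *For all complex numbers $a_k,b_k$, the product $M=\prod_{k=1}^l(a_k\mathrm{Id}+b_k\Pi_k)$ satisfies*
$$
\mathrm{Var}(\mathrm{Tr}\,M)\le\mathbb E\|M-\mathbb EM\|^2. \tag{4}
$$
*Moreover $\mathbb E\,\xi(\omega)=\mathbb E\,\zeta(\omega)$ for every $\omega$. For all $z_1,\dots,z_l$ on the unit circle, with $z^\omega=\prod_kz_k^{\omega_k}$,*
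$$
\mathrm{Var}\Bigl(\sum_\omega z^\omega\xi(\omega)\Bigr)\le\mathrm{Var}\Bigl(\sum_\omega z^\omega\zeta(\omega)\Bigr)\le n, \tag{5}
$$
*so that*
$$
\sum_\omega\mathrm{Var}\,\xi(\omega)\le\sum_\omega\mathrm{Var}\,\zeta(\omega),
\qquad
\sum_{k=0}^l\mathrm{Var}\,\xi_k\le\sum_{k=0}^l\mathrm{Var}\,\zeta_k. \tag{6}
$$
*If the graph is a disjoint union of edges, then $\xi$ and $\zeta$ have the same law.*

For a general random matrix, even a projection, (4) holds only with an extra factor $n$. We remove this factor by revealing the edges one at a time, which changes the conditional mean of $M$ by operators of rank one. Such updates are classical for spanning trees and determinantal measures [14]. The closest earlier results that we know are the computation of the mean square error of $\Pi f$ for a single vector $f$ in [18], and the theorem of Kassel and Lévy [12] on the mean minors of determinantal random projections.

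### 2.3 Probing the traces

Fix $q$, write $y_j=y_j(q)$, and choose an angle $\tau\in(0,1]$. With independent forests of rate $q$, set
$$
z=e^{\mathrm i\tau},\qquad a(y)=1+(z-1)y,\qquad U_0=\mathrm{Id},\qquad U_k=\bigl(\mathrm{Id}+(z-1)\Pi_k\bigr)U_{k-1}.
$$
Each $U_k$ is unitary, and $\mathrm{Tr}\,U_l=\sum_kz^k\xi_k$. We evaluate traces with Hutchinson's random vector [10], whose entries $g(x)=\pm\mu(x)^{-1/2}$ have independent uniform signs. With two further independent projections $\Pi'$ and $\Pi''$ of rate $q$, we consider two observables, each associated with a measure $\eta$ on $[0,1]$:
$$
\begin{aligned}
&\textbf{plain:}&&X_k=\langle g,U_kg\rangle,&&\eta=\textstyle\sum_j\delta_{y_j};\\
&\textbf{localized:}&&X_k=\langle g,\Pi'U_k(\mathrm{Id}-\Pi'')g\rangle,&&\eta=\textstyle\sum_jy_j(1-y_j)\,\delta_{y_j}.
\end{aligned}
$$
The total mass $v$ of $\eta$ is $n$ in the first case. In the second case it is
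$$
V(q)=\sum_jy_j(1-y_j),
$$
which mostly counts the eigenvalues of order $q$. A **run** of length $l$ computes $X_0,\dots,X_l$ by pushing one vector through the forests. It uses at most $l+2$ forests and $O(n)$ operations for each of them.

**Lemma 2.1.** *For both observables and all $k\ge0$,*
$$
\mathbb E X_k=\int a(y)^k\,\eta(dy),\qquad \mathrm{Var}\,X_k\le3(1+k\tau^2)\,v.
$$

For small $\tau$, the function $a(y)^k$ oscillates with frequency about $k\tau$, and its modulus stays of order one while $k\tau^2\le1$. A run of length $l$ therefore sees the spectrum at resolution $1/\sqrt l$.

## 3 Estimating the spectral cumulative distribution function

### 3.1 A trigonometric moment problem

We first estimate $H(y)=\eta([y,1])$, for either observable, through the moments $c_m=\int e^{\mathrm imy}\eta(dy)$. The starting point is the identity
$$
e^{\mathrm imy}=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\,a(y)^k,\qquad t=\frac{\mathrm im}{z-1}. \tag{7}
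$$
The idea of emulating a unitary group with products of random rotations comes from quantum simulation. See Campbell [6], and Granet and Dreyer [9] for a Poissonized version with finite angles.

Choose a cut-off $\Omega=2^J\ge1$ and a parameter $\gamma\ge1$. For $d=1,2,4,\dots,\Omega$, set
$$
\tau_d=\min(1,\gamma/d),\qquad l_d=\lceil6d/\tau_d\rceil+J,\qquad p_d=\bigl\lceil e^{-\gamma}(\Omega/d)^{3/2}\bigr\rceil.
$$
Perform $p_d$ independent runs of length $l_d$ with angle $\tau_d$, and call $\bar X_{d,k}$ the average of their $X_k$. For the integers $m\in(d/2,d]$, and also for $m=0$ when $d=1$, define
$$
\hat c_m=e^{-t}\sum_{k\le l_d}\frac{t^k}{k!}\bar X_{d,k},\qquad t=\frac{\mathrm im}{e^{\mathrm i\tau_d}-1}.
$$

We then apply Jackson's damping, as in [5, 21]. Let $Z$ have a density on $[-\pi,\pi]$ proportional to $\bigl(\sin(bu/2)/\sin(u/2)\bigr)^4$, with $b=\lfloor\Omega/2\rfloor+1$. This density is an even trigonometric polynomial $\frac1{2\pi}\sum_{|m|\le\Omega}\theta_me^{\mathrm imu}$, with $\theta_0=1$ and $|\theta_m|\le1$. It is classical that $\mathbb E|Z|\le C/\Omega$ [8, Chapter 7].

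For any sequence $f=(f_0,\dots,f_\Omega)$ with $f_0$ real, put $f_{-m}=\overline{f_m}$ and
$$
A_f(u)=\frac1{2\pi}\Bigl(f_0u+\sum_{0<|m|\le\Omega}\frac{\mathrm i\,\theta_mf_m}m\,e^{-\mathrm imu}\Bigr),
\qquad
H_f(y)=\int_2^3A_f(u)\,du-A_f(\underline y).
$$
Here $\underline y$ is $y$ rounded down to a multiple of $h=2\pi/(2\Omega+1)$. Our estimator is $\hat H=H_{\hat c}$. It is a real step function on $[0,1]$ with $O(\Omega)$ steps.

**Proposition 3.1.** *The estimator $\hat H$ uses at most $s=C(\Omega+\Omega^2/\gamma)$ forests and $O((n+\Omega)s)$ further operations. It satisfies*
$$
\int_0^1|\mathbb E\hat H-H|\,dy\le\frac{Cv}\Omega,
\qquad
\int_0^1\mathrm{Var}\,\hat H\,dy\le\frac{Ce^{2\gamma}v}\Omega.
$$

### 3.2 A single rate

We set
$$
s(u,\epsilon)=\frac1\epsilon+\frac1{\epsilon^2\ln(e+u\epsilon)}\le\frac2{\epsilon^2},\qquad u>0,\quad 0<\epsilon\le1.
$$
The plain observable gives the following bound on the Wasserstein distance.

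**Theorem 3.** *Let $q>0$ and $1/n\le\epsilon\le1$. From at most $Cs(n,\epsilon)$ independent forests with rate $q$, and with $O(n\,s(n,\epsilon))$ further operations, one can compute $\hat y_0\ge\dots\ge\hat y_{n-1}$ in $[0,1]$ such that*
$$
\mathbb E\Bigl[\frac1n\sum_{j<n}|\hat y_j-y_j(q)|\Bigr]\le\epsilon.
$$

For the normalized Laplacian, take $q=1$. Each forest then costs $O(n)$ by (3). The $y_j$ lie in $[1/3,1]$, where $y\mapsto1/y-1$ is $9$-Lipschitz. Applying Theorem 3 with error $\epsilon/9$ (its proof only needs $1/\epsilon=O(n)$) and setting $\hat\lambda_j=1/\max(\hat y_j,1/3)-1$, we obtain:

**Corollary 3.2.** *For the normalized Laplacian of any weighted graph without isolated nodes, and for $1/n\le\epsilon\le1$, one can achieve $\mathbb E\bigl[\frac1n\sum_j|\hat\lambda_j-\lambda_j|\bigr]\le\epsilon$ at total cost*
$$
O\Bigl(\frac n\epsilon+\frac n{\epsilon^2\ln(e+n\epsilon)}\Bigr).
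$$

### 3.3 All scales together

With the localized observable, the error made around $q$ is controlled by $V(q)$. Each eigenvalue then contributes to the total error essentially once, however many scales are examined.

**Theorem 4.** *Let $q_0>0$, let $r\ge1$ be an integer, and let $1/n\le\epsilon\le1$. Set $q_i=2^iq_0$, and let $\lambda_j^*$ be the point of $[q_0,q_r]$ closest to $\lambda_j$. From at most $s=Cs(n/r,\epsilon)$ independent forests at each rate $q_i$, $i<r$, one can compute $\hat\lambda_0\le\dots\le\hat\lambda_{n-1}$ such that*
$$
\mathbb E\Bigl[\frac1n\sum_{j<n}\Bigl|\ln\frac{\hat\lambda_j}{\lambda_j^*}\Bigr|\Bigr]\le\epsilon.
$$
*The total cost, sampling included, is $O\bigl(sn(r+\beta/q_0)\bigr)$.*

No independence between different rates is needed. The forests can therefore be read along $s$ independent trajectories of the coupled forest process of [2, 3].

Forests with a small rate are expensive. In a connected unweighted graph, however, small eigenvalues are rare, so that few such forests are needed. The two effects compensate.

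**Corollary 3.3.** *For any connected unweighted graph, with $\mu\equiv1$ and $1/n\le\epsilon\le1/2$, one can achieve*
$$
\mathbb E\Bigl[\frac1n\sum_{j=1}^{n-1}\Bigl|\ln\frac{\hat\lambda_j}{\lambda_j}\Bigr|\Bigr]\le\epsilon
\qquad\text{at total cost}\qquad
O\Bigl(\frac{n\ln n}\epsilon+\frac{n\ln^3(1/\epsilon)}{\epsilon^2}\Bigr).
$$

### 3.4 A lower bound

No other use of the same forests can do better, and neither can any other fixed choice of rates.

**Theorem 5.** *Let $\mu\equiv1$, let $n$ be larger than a universal constant, and fix any rates $q_1,\dots,q_s$. Let $\hat F$ be any estimator, possibly randomized, that sees the graph only through $s$ independent forests with these rates. There is a weighted graph on $n$ nodes, with all non-zero eigenvalues in $[1,2]$, for which*
$$
\mathbb E\int_1^2|\hat F-F|\,d\lambda\ \ge\ c\Bigl(\frac1s+\frac1{\sqrt{s\ln n}}\Bigr).
$$

An error $\epsilon$ in Theorem 3 with $q=1$, or in Theorem 4 with $q_0=r=1$, gives an error $O(\epsilon)$ here. It therefore requires $s\ge c(\epsilon^{-1}+\epsilon^{-2}/\ln n)$, which has the order of $s(n,\epsilon)$ when $\epsilon\ge n^{-0.99}$. The proof adapts the moment matching arguments of [19, 20] to unequal rates.

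## 4 Proofs of Theorems 2 to 5

### 4.1 Proof of Theorem 2

Consider first a single forest with rate $q$. Formula (1) also makes sense on a multigraph, and (2) remains true there. Indeed, removing loops and merging parallel edges, with their weights added, changes neither $L$ nor the law of the partition into trees.

For disjoint sets $I,D\subset\mathcal E$ with $I$ acyclic, define
$$
K^{I,D}=\mathbb E\bigl[\Pi\bigm| I\subset\bar\Phi_q,\ D\cap\bar\Phi_q=\emptyset\bigr].
$$
The conditioning event has positive probability, since it contains $\{\bar\Phi_q=I\}$. By (1), the conditional law of $\bar\Phi_q\setminus I$ is that of a Kirchhoff forest on a multigraph. This multigraph is obtained by deleting $D$, contracting $I$ and adding the masses of the merged nodes.

Its $\ell^2$ space is isometric to the subspace $\mathcal H_I\subset\ell^2(\mu)$ of functions that are constant on the components of $I$. Let $P_I$ be the orthogonal projection on $\mathcal H_I$. Let $\Delta_{I,D}$ be the self-adjoint operator on $\mathcal H_I$ with quadratic form
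$$
f\mapsto\sum_{\{x,y\}\in\mathcal E\setminus D}w(x,y)\,|f(x)-f(y)|^2.
$$
On the conditioning event we have $\Pi=\Pi P_I$, so (2) gives
$$
K^{I,D}=q(q\,\mathrm{Id}+\Delta_{I,D})^{-1}P_I.
$$

Take $e\notin I\cup D$. The operators $\Delta_{I,D}$ and $\Delta_{I,D\cup\{e\}}$ differ by rank at most one. By the resolvent identity, so do $K^{I,D}$ and $K^{I,D\cup\{e\}}$. Let $p$ be the conditional probability that $e\in\bar\Phi_q$. If $p>0$, then
$$
p\bigl(K^{I\cup\{e\},D}-K^{I,D}\bigr)+(1-p)\bigl(K^{I,D\cup\{e\}}-K^{I,D}\bigr)=0,
$$
so the first difference also has rank at most one. Hence *revealing whether an edge belongs to the forest changes the conditional mean of $\Pi$ by an operator of rank at most one.*

Now reveal all the edges of the first forest, then those of the second, and so on. Let $\Gamma_1,\Gamma_2,\dots$ be the successive increments of the conditional mean of $M$. While the $k$-th forest is being revealed, independence shows that this conditional mean is
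$$
\prod_{i<k}(a_i\mathrm{Id}+b_i\Pi_i)\ \bigl(a_k\mathrm{Id}+b_kK^{I,D}\bigr)\ \prod_{i>k}(a_i\mathrm{Id}+b_iK_{q_i}).
$$
Only the middle factor changes, so every $\Gamma_u$ has rank at most one. By the Cauchy–Schwarz inequality, such an operator satisfies $|\mathrm{Tr}\,\Gamma_u|\le\|\Gamma_u\|$. Since martingale increments are orthogonal,
$$
\mathrm{Var}(\mathrm{Tr}\,M)=\sum_u\mathbb E|\mathrm{Tr}\,\Gamma_u|^2\le\sum_u\mathbb E\|\Gamma_u\|^2=\mathbb E\|M-\mathbb EM\|^2.
$$
This proves (4).

The $K_{q_k}$ share an orthonormal eigenbasis. Independence and (2) then give
$$
\mathbb E\,\xi(\omega)=\sum_j\prod_ky_j(q_k)^{\omega_k}\bigl(1-y_j(q_k)\bigr)^{1-\omega_k}=\mathbb E\,\zeta(\omega).
$$
Next, $\sum_\omega z^\omega\xi(\omega)$ is the trace of the unitary operator $U=\prod_k(\mathrm{Id}+(z_k-1)\Pi_k)$. By (4), its variance is at most
$$
\mathbb E\|U-\mathbb EU\|^2=n-\|\mathbb EU\|^2=\sum_j\Bigl(1-\prod_k\bigl|1+(z_k-1)y_j(q_k)\bigr|^2\Bigr). \tag{8}
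$$
On the other hand, $\sum_\omega z^\omega\zeta(\omega)=\sum_j\prod_kz_k^{B_{j,k}}$ is a sum of $n$ independent variables of modulus one, and its variance is exactly (8). This proves (5).

We obtain (6) from Parseval's identity, by integrating (5) over the torus and over its diagonal $z_1=\dots=z_l$.

Finally, in a disjoint union of edges, each edge carries one eigenvector with a non-zero eigenvalue $\lambda$. The projection $\Pi$ fixes this vector if the edge is absent from the forest, and annihilates it otherwise. By (1), the edges are absent independently, each with probability $q/(q+\lambda)$. Since $\Pi$ always fixes the kernel of $L$, $\xi$ has the law of $\zeta$. ∎

### 4.2 Proof of Lemma 2.1

Write $X_k=\langle g,Mg\rangle$. Given the forests, $X_k$ has mean $\mathrm{Tr}\,M$. Its conditional variance is $\sum_{x<y}|M_{xy}+M_{yx}|^2\le2\|M\|^2$, where the entries are taken in the orthonormal basis of normalized indicators. The formula for $\mathbb EX_k$ follows from (2), and (4) gives
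$$
\mathrm{Var}\,X_k\le2\,\mathbb E\|M\|^2+\mathrm{Var}(\mathrm{Tr}\,M)\le3\,\mathbb E\|M\|^2.
$$
In the plain case $\|M\|^2=n$, and we are done.

In the localized case we average over $\Pi'$ and $\Pi''$. We then work in an orthonormal eigenbasis of $L$, in which $\mathbb EU_k$ is diagonal:
$$
\mathbb E\|M\|^2=\mathbb E\,\mathrm{Tr}\bigl(K_qU_k(\mathrm{Id}-K_q)U_k^*\bigr)
=\sum_{i,j}y_i(1-y_j)\,\mathbb E|U_k(i,j)|^2
\le V(q)+\mathbb E\|U_k-\mathbb EU_k\|^2.
$$
The last step separates diagonal from off-diagonal terms. Since $|a(y)|^2=1-|z-1|^2y(1-y)$ and $|z-1|\le\tau$, formula (8) gives
$$
\mathbb E\|U_k-\mathbb EU_k\|^2=\sum_j\bigl(1-|a(y_j)|^{2k}\bigr)\le k\tau^2V(q).\qquad∎
$$

### 4.3 Proof of Proposition 3.1

**Cost.** We have $l_d+2\le6(d+d^2/\gamma)+J+3$. Summing over the powers of two $d\le\Omega$, the number of forests is at most
$$
\sum_d(l_d+2)+e^{-\gamma}\sum_d\Bigl(\frac\Omega d\Bigr)^{3/2}(12d^2+J+3)
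\le C\Bigl(\Omega+\frac{\Omega^2}\gamma\Bigr)+Ce^{-\gamma}\Omega^2,
$$
and $e^{-\gamma}\le1/\gamma$. The runs take $O(ns)$ operations, the $\hat c_m$ take $O(\Omega s)$, and the values of $\hat H$ take $O(\Omega^2)$.

**Moments.** Fix $d$ and one of its frequencies $m$, and write $\tau=\tau_d$. Then
$$
t=\frac m{2\sin(\tau/2)}\,e^{-\mathrm i\tau/2},\qquad |t|\le\frac{24}{23}\,\frac d\tau.
$$
Since $d\tau\le\gamma$, it follows that
$$
\mathrm{Re}\,t\ge0,\qquad 2e|t|\le l_d,\qquad |t|\tau^2\le2\gamma,\qquad |t|-\mathrm{Re}\,t\le|t|\tau^2/8\le\gamma/4.
$$
For $k>l_d$ we have $|t|^k/k!\le(e|t|/k)^k\le2^{-k}$. As $|a|\le1$ on $[0,1]$, identity (7) and Lemma 2.1 give
$$
|\mathbb E\hat c_m-c_m|\le2^{-l_d}v\le v/\Omega. \tag{9}
$$
By Minkowski's inequality, Lemma 2.1 and Jensen's inequality for the Poisson law of mean $|t|$,
$$
\sqrt{\mathrm{Var}\,\hat c_m}
\le e^{\gamma/4}\sum_{k\ge0}e^{-|t|}\frac{|t|^k}{k!}\sqrt{\frac{3(1+k\tau^2)v}{p_d}}
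\le e^{\gamma/4}\sqrt{\frac{3(1+2\gamma)v}{p_d}}.
$$
Hence $\mathrm{Var}\,\hat c_m\le Ce^{2\gamma}v\,(d/\Omega)^{3/2}$, and
$$
\sum_{m=0}^\Omega\frac{\mathrm{Var}\,\hat c_m}{(1+m)^2}\le\frac{Ce^{2\gamma}v}{\Omega^{3/2}}\sum_d\sqrt d\le\frac{Ce^{2\gamma}v}\Omega. \tag{10}
$$

**Stability.** Let $P$ be the periodic part of $A_f$. Since $P$ has degree at most $\Omega$, we have $h\sum_{i=0}^{2\Omega}P(ih)^2=\int_0^{2\pi}P^2$. This last integral therefore bounds both $\int_0^1P(\underline y)^2dy$ and $(\int_2^3P)^2$. Parseval's identity yields
$$
\int_0^1H_f(y)^2\,dy\le C\sum_{m=0}^\Omega\frac{|f_m|^2}{(1+m)^2}. \tag{11}
$$
(Weighted bounds of this kind are used for Chebyshev moments in [17].) The map $f\mapsto H_f$ is real-linear, so (10) and (11) prove the variance bound. Likewise, (9) and (11) give $\int_0^1|\mathbb E\hat H-H_c|\le Cv/\Omega$.

**Smoothing error.** The function $A_c'$ is the density of the convolution of $\eta$ with the law of $Z$ on $\mathbb R/2\pi\mathbb Z$. With $W$ uniform on $[2,3]$ and independent of $Z$, we thus have
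$$
H_c(y)=\int\eta(dx)\ \mathbb P\bigl(x+Z\in[\underline y,W]+2\pi\mathbb Z\bigr).
$$
Let $x,y\in[0,1]$. If $|Z|\le1$, the event in this formula reduces to $x+Z\ge\underline y$. It then agrees with $x\ge y$ unless $|y-x|\le|Z|+h$. The set of $y\in[0,1]$ where the two disagree has length at most $2(|Z|+h)$, and this bound is trivially true when $|Z|>1$ as well. Therefore
$$
\int_0^1|H_c-H|\le2v\,(\mathbb E|Z|+h)\le Cv/\Omega.\qquad∎
$$

### 4.4 Proof of Theorem 3

We will use the fact that counting functions take integer values. Write $[u]$ for the point of $\{0,\dots,n\}$ closest to $u$, with ties broken downwards.

**Lemma 4.1.** *Let $G$ be a function with values in $\{0,\dots,n\}$ on an interval of length at most one. Let $\hat G$ be a real random function on this interval, and set $\Sigma=\int\mathrm{Var}\,\hat G$. Then*
$$
\mathbb E\int\bigl|[\hat G]-G\bigr|\le4\int|\mathbb E\hat G-G|+16\min(\Sigma,\sqrt\Sigma).
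$$

**Proof.** At a given point, put $b=|\mathbb E\hat G-G|$ and $u=|\hat G-\mathbb E\hat G|$. The error $|[\hat G]-G|$ is at most $2|\hat G-G|\le4\max(b,u)$, and it vanishes when $\max(b,u)<1/4$. It is therefore at most $4b+\min(4u,16u^2)$. Integrate, take expectations and use the Cauchy–Schwarz inequality. ∎

In this proof and the next one, $\Omega$ is the smallest power of two above $C_1/\epsilon$, where $C_1$ is a large universal constant. In particular $\Omega=O(n)$. We take
$$
\gamma=\max\Bigl(1,\ \frac12\ln\frac n{r\Omega}\Bigr),
$$
with $r=1$ for Theorem 3. Then $\gamma\ge c\ln(e+n\epsilon/r)$, so Proposition 3.1 uses $O(s(n/r,\epsilon))$ forests and $O(n\,s(n/r,\epsilon))$ operations. Moreover, $S=e^{2\gamma}n/\Omega$ satisfies
$$
\min\bigl(S,\sqrt{rS}\bigr)\le e^2n/\Omega. \tag{12}
$$
To see this, use the first term when $\gamma=1$ and the second one otherwise.

Now take the plain observable, for which $H$ has values in $\{0,\dots,n\}$. Proposition 3.1, Lemma 4.1 and (12) give
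$$
\mathbb E\int_0^1\bigl|[\hat H]-H\bigr|\le Cn/\Omega\le n\epsilon.
$$
Since $y_j=\int_0^1\mathbf 1\{H(y)>j\}\,dy$, we set $\hat y_j=\int_0^1\mathbf 1\{[\hat H(y)]>j\}\,dy$. Then
$$
\sum_{j<n}|\hat y_j-y_j|\le\int_0^1\sum_{j<n}\bigl|\mathbf 1\{[\hat H]>j\}-\mathbf 1\{H>j\}\bigr|=\int_0^1\bigl|[\hat H]-H\bigr|. \tag{13}
$$
All the $\hat y_j$ are computed in $O(n+\Omega)$ operations, by grouping the steps of $[\hat H]$ by value and taking partial sums. ∎

### 4.5 Proof of Theorem 4

Fix a rate $q$ and take the localized observable. For $\lambda\in[q,2q]$, put $y=q/(q+\lambda)\in[1/3,1/2]$. We claim that
$$
N(\lambda)=\sum_jy_j^2+\frac{H(y)}{y(1-y)}-\int_0^y\frac{H(u)}{(1-u)^2}\,du-\int_y^1\frac{H(u)}{u^2}\,du. \tag{14}
$$
Indeed, an index with $y_j=x$ contributes $x(1-x)\mathbf 1\{u\le x\}$ to $H(u)$. If $x<y$, its contribution to the right-hand side of (14) is $x^2-x(1-x)\frac x{1-x}=0$. If $x\ge y$, its contribution is $x^2+x(1-x)(1+\frac1x)=1$. Since $y_j\ge y$ is equivalent to $\lambda_j\le\lambda$, the claim follows.

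We estimate $\sum_jy_j^2$ by the average of $\Omega$ independent copies of $\mathrm{Tr}\,\Pi-X_0$. This estimate is unbiased. By (4), $\mathrm{Var}(\mathrm{Tr}\,\Pi)\le\mathrm{Tr}(K_q-K_q^2)=V(q)$, and by Lemma 2.1, $\mathrm{Var}\,X_0\le3V(q)$. The average therefore has variance at most $8V(q)/\Omega$.

Define $\hat N$ on $[q,2q]$ by substituting this average and $\hat H$ in (14). The derivative of $\hat N$ vanishes on each step of $\hat H$. Hence $\hat N$ is again a step function, and it is computed in $O(\Omega)$ further operations.

The linear map applied to $H$ in (14) is bounded from $L^p[0,1]$ to $L^p[1/3,1/2]$ for $p=1$ and $p=2$. Also, $|d\lambda|/\lambda=|dy|/(y(1-y))\le5|dy|$. For any $\Omega$ and $\gamma$, Proposition 3.1 and Lemma 4.1 then give
$$
\mathbb E\int_q^{2q}\bigl|[\hat N]-N\bigr|\frac{d\lambda}\lambda
\le C\Bigl(\frac{V(q)}\Omega+\min\bigl(\Sigma_q,\sqrt{\Sigma_q}\bigr)\Bigr),
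\qquad\Sigma_q=\frac{e^{2\gamma}V(q)}\Omega. \tag{15}
$$

We do this for $q=q_0,\dots,q_{r-1}$, with the $\Omega$ and $\gamma$ of Section 4.4. For every $\lambda>0$,
$$
\sum_i\frac{q_i\lambda}{(q_i+\lambda)^2}\le\sum_i\min\Bigl(\frac{q_i}\lambda,\frac\lambda{q_i}\Bigr)\le4.
$$
Hence $\sum_iV(q_i)\le4n$ and $\sum_i\Sigma_{q_i}\le4S$. Summing (15), and using the Cauchy–Schwarz inequality and (12), we get
$$
\mathbb E\int_{q_0}^{q_r}\bigl|[\hat N]-N\bigr|\frac{d\lambda}\lambda
\le C\Bigl(\frac n\Omega+\min\bigl(S,\sqrt{rS}\bigr)\Bigr)\le n\epsilon. \tag{16}
$$

Since $\ln(\lambda_j^*/q_0)=\int_{q_0}^{q_r}\mathbf 1\{N(\lambda)\le j\}\,d\lambda/\lambda$, we define $\hat\lambda_j$ by
$$
\ln\frac{\hat\lambda_j}{q_0}=\int_{q_0}^{q_r}\mathbf 1\{[\hat N(\lambda)]\le j\}\,\frac{d\lambda}\lambda, \tag{17}
$$
and we conclude as in (13). By (3), sampling costs $O\bigl(sn\sum_i(1+\beta/q_i)\bigr)=O\bigl(sn(r+\beta/q_0)\bigr)$. All other operations cost $O(snr)$. ∎

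**Proof of Corollary 3.3.** It suffices to reach an error $C\epsilon$, because the hypothesis $\epsilon\ge1/n$ is only used in the form $1/\epsilon=O(n)$. By Lemma A.1,
$$
V(q)\le\int_0^\infty\frac{du}{1+u^2/(18qn^2)}\le7n\sqrt q.
$$
Let $q_0=2^{-r_0}$ be the largest power of two not exceeding $\epsilon^2$. By the same lemma, raising to $q_0$ the non-zero eigenvalues below $q_0$ causes an error
$$
\frac1n\sum_{j\ge1}\ln_+\frac{q_0}{\lambda_j}\le\int_0^\infty\ln_+\frac{18q_0}{u^2}\,du=2\sqrt{18q_0}\le9\epsilon.
$$

On each of the $r_0$ octaves $[q,2q]$ between $q_0$ and $1$, we use (15) with $\gamma=1$ and with $\Omega$ the smallest power of two above $r_0\sqrt q/\epsilon\ge1$. The error on this octave is at most $Cn\epsilon/r_0$. Since $\beta=1$, the cost is $O\bigl(\Omega^2(n/q+\Omega)\bigr)$. Over these octaves, the errors add up to at most $Cn\epsilon$, and the costs add up to
$$
O\bigl(nr_0^3\epsilon^{-2}+r_0^3\epsilon^{-3}\bigr)=O\bigl(nr_0^3\epsilon^{-2}\bigr).
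$$

The rest of the spectrum is covered by $r=\lceil\log_2(2n)\rceil$ octaves above $1$. There we use (16), at cost $O(nr\,s(n/r,\epsilon))$. If $\epsilon\ge n^{-1/2}$, then $\ln(e+n\epsilon/r)\ge cr$. Otherwise $r\le C\ln(1/\epsilon)$. In both cases this cost is $O\bigl(n\epsilon^{-1}\ln n+n\epsilon^{-2}\ln(1/\epsilon)\bigr)$. We conclude by applying (17) on the union of all the octaves. ∎

### 4.6 Proof of Theorem 5

Take $p=\lfloor n/2\rfloor$ fixed disjoint edges. An edge of weight $\lambda/2$ carries the non-zero eigenvalue $\lambda$. For each edge, the $s$ forests reveal an independent word $\omega\in\{0,1\}^s$ recording when it is absent. This word has law
$$
P_\lambda(\omega)=\frac1{Q(\lambda)}\prod_kq_k^{\omega_k}\lambda^{1-\omega_k},
\qquad Q(\lambda)=\prod_k(q_k+\lambda).
$$
The orientations of the present edges are uniform and carry no information.

Put $D=\lceil\ln n\rceil$. We will build at most $D+1$ points $u_0<u_1<\cdots$ in $[1,2]$, whose gaps lie between $h$ and $2h$ for some
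$$
h\ge c\bigl(1/s+1/\sqrt{s\ln n}\bigr).
$$
We will also build probability measures $\nu_+$ and $\nu_-$, carried by the even and the odd points respectively, such that the mixtures $\int P_\lambda\,\nu_\pm(d\lambda)$ are within $6^{-D}$ in total variation.

**The case $s<D$.** Take $h=1/(s+1)$, $u_i=1+ih$ and
$$
\nu_+-\nu_-\ \propto\ \sum_{i=0}^{s+1}(-1)^i\binom{s+1}iQ(u_i)\,\delta_{u_i}.
$$
Both $Q(\lambda)$ and $Q(\lambda)P_\lambda(\omega)$ are polynomials of degree at most $s$, so their differences of order $s+1$ vanish. The right-hand side thus has total mass zero, and the two mixtures coincide.

**The case $s\ge D$.** Take $h=1/(4\sqrt{sD})$, $u_i=e^{ih}\le e^{1/4}$ and
$$
\nu_+-\nu_-=2^{1-D}\sum_{i=0}^D(-1)^i\binom Di\delta_{u_i}.
$$
The map $\theta\mapsto P_{e^\theta}$ is holomorphic for $|\mathrm{Im}\,\theta|<\pi$. In this strip,
$$
|q_k+e^\theta|\ge(q_k+e^{\mathrm{Re}\,\theta})\cos(\mathrm{Im}\,\theta/2).
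$$
For $|\mathrm{Im}\,\theta|\le1$, the $\ell^1$ norm of $P_{e^\theta}$ is therefore at most $\cos(\mathrm{Im}\,\theta/2)^{-s}\le e^{s(\mathrm{Im}\,\theta)^2/4}$. Cauchy's formula on circles of radius $\sqrt{D/s}\le1$ then bounds the $\ell^1$ norm of the $D$-th derivative, on the real axis, by
$$
D!\,(s/D)^{D/2}e^{D/4}\le\bigl(e^{1/4}\sqrt{sD}\bigr)^D.
$$
A difference of order $D$ with step $h$ is at most $h^D$ times this bound. The total variation distance between the two mixtures is thus at most $(e^{1/4}/8)^D\le6^{-D}$.

**Conclusion.** Draw the $p$ non-zero eigenvalues independently, either all from $\nu_+$ or all from $\nu_-$. The two resulting laws of the observations are within $p\,6^{-D}\le1/2$ in total variation.

Let $G_\pm$ be the distribution functions of $\nu_\pm$, and let $G$ be the empirical distribution function of the $p$ eigenvalues. On $[1,2]$ we have $F=1-\frac pn+\frac pnG$, and we define $\hat G$ from $\hat F$ by the same relation. Write $|\cdot|_1$ for the norm of $L^1[1,2]$.

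The supports of $\nu_+$ and $\nu_-$ are at distance at least $h$, so their Wasserstein distance $|G_+-G_-|_1$ is at least $h$. Integrating the triangle inequality against the common part of the two observation laws gives
$$
\mathbb E_+|\hat G-G_+|_1+\mathbb E_-|\hat G-G_-|_1\ge h/2.
$$
The points $u_i$ span an interval of length at most $2hD$, and $\mathrm{Var}\,G(\lambda)\le1/(4p)$. Hence, for large $n$,
$$
\mathbb E_\pm|G-G_\pm|_1\le hD/\sqrt p\le h/8.
$$
For one of the two signs we get $\mathbb E_\pm|\hat G-G|_1\ge h/8$, and so $\mathbb E_\pm|\hat F-F|_1\ge h/24$. Some deterministic choice of the weights has at least this mean error. ∎

## 5 Room for improvement

We have not optimized the constants, nor tested the estimator numerically. On very sparse graphs, $O(1/\epsilon)$ exact matrix-vector products remain cheaper than Corollary 3.2 for small $\epsilon$.

Theorem 5 concerns estimators that see only independent forests with prescribed rates. It gives no lower bound for algorithms that also read the weights. Nor does it show that the cost in Corollary 3.3 is optimal.

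Finally, Theorem 2 compares forests with coins through second moments. We do not know whether the comparison (5) extends to all convex functions of $\sum_\omega z^\omega\xi(\omega)$. If it does, the Chernoff bounds for independent coins also hold for forest replicas.

## Appendix A. Small eigenvalues of connected graphs

Bounds of the following kind are standard; see [15] for normalized Laplacians. We include a proof for completeness.

**Lemma A.1.** *For a connected unweighted graph with $\mu\equiv1$, we have $\lambda_j\ge j^2/(18n^2)$ for $1\le j<n$.*

**Proof.** Walk around a spanning tree, visiting every node and using each tree edge twice. Cut this walk into $j$ pieces of at most $k=\lceil(2n-2)/j\rceil\le3n/j$ steps. The span of the first $j+1$ eigenvectors contains a real $f\ne0$ that vanishes at the first node of each piece.

By the Cauchy–Schwarz inequality, the sum of $f^2$ along a piece is at most $k^2$ times the sum of the squared increments of $f$ along it. Summing over the pieces,
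$$
\langle f,f\rangle\le2k^2\langle f,-Lf\rangle\le2k^2\lambda_j\langle f,f\rangle.\qquad∎
$$
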